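\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\no}{\mathit{not}\ }
\newcommand{\lar}{\leftarrow}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\poslit}{\mathit{poslit}}
\newcommand{\Path}{\mathit{Path}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\tc}{\mathit{tc}}
\newcommand{\eps}{\varepsilon}

\title{Graded Tightness and Subexponential Completion\\
of Nondisjunctive Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erdem and Lifschitz extended Fages' theorem on tight programs to
nondisjunctive programs with nested expressions. We show that their theorem is
the lowest case of a graded family of theorems. Higher grades allow positive
cycles and strengthen supportedness accordingly. For finite programs without
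classical negation, each grade gives a strengthened completion that uses no new
atoms and has polynomial size when the grade is fixed. By choosing the grade to
match the size $m$ of such a program, tight or not, we describe its answer sets
by a propositional formula, not in clausal form, of size
$2^{O(m(\log\log m)^2/\log m)}$. The method of loop formulas requires size
$2^{\Omega(m)}$ in the worst case.
\end{abstract}

\section{Introduction}

The subject of this paper is how much must be added to the completion of a
logic program \cite{cla78} to obtain a description of its answer sets
\cite{gel88}. By a theorem of Fages \cite{fag94}, nothing needs to be added if
the program is tight. Erdem and Lifschitz \cite{erd03} proved this for
nondisjunctive programs with nested expressions, assuming tightness only on the
set of literals under consideration.

Later work went in two main directions. One keeps the completion and weakens
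the hypothesis or enlarges the language \cite{lin03,you03,fan23,fan24}.
Necessary and sufficient conditions are known here \cite{lin03,you03}, but they
cannot help with a program whose completion has unwanted models. For example,
\begin{equation}\label{ex}
p\lar q \qquad q\lar p \qquad p\lar \no r \qquad r\lar \no\no r
\end{equation}
has the answer sets $\{p,q\}$ and $\{r\}$, and its completion has the
additional model $\{p,q,r\}$.

The other direction drops the hypothesis and strengthens the completion. For
finite programs this can be done with loop formulas \cite{lin04,lee03}. A
program of size $m$ may need $2^{\Omega(m)}$ of them, even if only elementary
or proper loops \cite{geb05,ji14} are used. Short translations are available
when new atoms are allowed \cite{lin03,jan06,fan20}. Without new atoms,
Lifschitz and Razborov \cite{lif06} showed that polynomial size is impossible
unless $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$. To our knowledge, no
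translation of size $2^{o(m)}$ into formulas over the original atoms was known.

We define tightness, supportedness and completion of grade $\sigma$, where
$\sigma$ is a finite sequence of natural numbers, and prove two theorems about
nondisjunctive programs with nested expressions.

First, if a program is $\sigma$-tight on a consistent set of literals, then
that set is an answer set iff it is closed and $\sigma$-supported
(Theorem~\ref{main}). The program may be infinite and may contain classical
negation. The case $\sigma=(0)$ contains the theorem of Erdem and Lifschitz.

Second, every finite program without classical negation is $\sigma$-tight for a
grade whose completion has size
\[
2^{O(m(\log\log m)^2/\log m)}
\]
(Theorem~\ref{subexp} and Corollary~\ref{cor-subexp}). For programs with $n$
atoms, size polynomial in $n$, and a bounded number of positive occurrences of
atoms in each body, $m$ can be replaced by $n$. So for finite programs the
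tightness assumption can be removed at subexponential cost, with no change of
vocabulary. Published lower bounds imply that the exponent in terms of $m$ is
optimal up to a polylogarithmic factor among translations that share a
monotonicity property of loop formulas (Proposition~\ref{lower}).

Our tools come from circuit complexity. Graded support adapts the two-person
pebble game of Dymond and Tompa \cite{dym85}. We also use Savitch's halving of
paths \cite{sav70} and Valiant's depth reduction lemma \cite{val77}, which goes
back to \cite{egs75}. The closest result in that area is the theorem of
Paterson and Valiant \cite{pat76} that an acyclic circuit of size $m$ has an
equivalent formula of size $2^{O(m/\log m)}$. It does not yield our bound: the
order in which a program derives its atoms varies with the answer set, and
unrolling the recursion gives a circuit of size about $nm$. Our formula ranges
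instead over small sets of intermediate atoms, one of which will cut the unknown
derivation into shallow pieces.

After a review in Section~\ref{sec:programs}, we introduce graded support and
tightness (Sections~\ref{sec:support} and~\ref{sec:tight}) and state the first
theorem (Section~\ref{sec:thm}). Graded completion is defined in
Section~\ref{sec:comp} and illustrated in Sections~\ref{sec:loops}
and~\ref{sec:tc}. The second theorem is stated in Section~\ref{sec:all}. The
proofs are collected in Section~\ref{sec:proofs}.

\section{Programs and Answer Sets}\label{sec:programs}

We use the terminology of \cite{erd03}, based on \cite{lif99}. A
\emph{literal} is an atom or its classical negation. \emph{Formulas} are formed
from literals, $\top$ and $\bot$ by negation as failure ($\mathit{not}$),
conjunction (comma) and disjunction (semicolon). A \emph{program} is a set of
rules $\Head\lar\Body$, where $\Head$ is a literal or $\bot$ and $\Body$ is a
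formula.

Throughout, $X$ is a consistent set of literals. It satisfies a literal if it
contains it, and satisfaction ($\models$) extends to formulas by the usual
truth tables. The set $X$ is \emph{closed} under a program $\Pi$ if it contains
the head of each rule whose body it satisfies. It is \emph{supported} by $\Pi$
if each of its elements is the head of such a rule. The \emph{reducts} $F^X$
and $\Pi^X$ result from replacing each maximal subformula $\no G$ by its truth
value in $X$. We call $X$ an \emph{answer set} for $\Pi$ if it is a minimal set
closed under $\Pi^X$.

Let $\poslit(F)$ be the set of literals occurring in $F$ outside the scope of
$\mathit{not}$; an occurrence of $\neg A$ does not count as an occurrence
of~$A$. The \emph{positive dependency graph} of $\Pi$ has an edge from $L$ to
the literal $L'$ whenever $\Pi$ has a rule $L'\lar\Body$ with
$L\in\poslit(\Body)$. If also $L,L'\in X$ and $X\models\Body$, then $L$ is a
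\emph{parent} of $L'$. These edges form the \emph{parent graph}, whose vertex
set is $X$. The program is \emph{tight} on $X$ if no infinite sequence of
elements of $X$ has every term followed by one of its parents. Theorem~1 of
\cite{erd03} says that in this case $X$ is an answer set iff it is closed and
supported.

A \emph{component} of a directed graph is a strongly connected component, and
paths do not repeat vertices. A \emph{recursive component} of $\Pi$ is a
component of its positive dependency graph that contains a cycle, possibly of
length one.

A program without classical negation is \emph{normal}. When discussing a finite
normal program, we consider only the atoms occurring in it and read its bodies
as propositional formulas. Its \emph{completion} says that each atom, and also
$\bot$, is equivalent to the disjunction of the bodies of the rules with that
head. The models of the completion are the closed and supported sets of atoms
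\cite[Proposition~2]{erd03}.

The \emph{size} of a program or of a set of formulas is the number of
occurrences of atoms, $\top$ and $\bot$ in it. Logarithms are binary.

\section{Graded Support}\label{sec:support}

A \emph{grade} is a nonempty finite sequence $\sigma=(s_1,\dots,s_r)$ of
nonnegative integers. We put $\|\sigma\|=\sum_i(s_i+1)$. The empty sequence is
$\eps$, the sequence $\tau$ preceded by $s$ is $s\tau$, and $s^{(r)}$ consists
of $r$ copies of $s$.

Fix $\Pi$ and $X$. For $Y\subseteq X$ and $B\subseteq S\subseteq X$, let
\begin{align*}
T(Y)&=\{L\in X: Y\models\Body^X\text{ for some rule }L\lar\Body
       \text{ of }\Pi\},\\
T_S(B)&=S\cap T((X\setminus S)\cup B).
\end{align*}
Both operators are monotone. The second makes one step of inference inside $S$,
taking the rest of $X$ for granted.

We define sets $D^S_\sigma(B)\subseteq S$ by recursion. Let $D^S_\eps(B)=B$. A
literal $L\in S$ belongs to $D^S_{s\tau}(B)$ if $L\in B$, or if there is a set
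$K\subseteq S$ with $|K|\le s$ such that
\begin{equation}\label{game}
T_S\bigl(D^S_\tau(B\cup J)\bigr)\cap\bigl((K\setminus J)\cup\{L\}\bigr)
\neq\emptyset\quad\text{for every }J\subseteq K.
\end{equation}
One can think of $K$ as a set of lemmas for proving $L$. Whichever of them have
been accepted, a simpler argument establishes either $L$ or one more lemma.

We say that $X$ is \emph{$\sigma$-supported} by $\Pi$ if
$D^S_\sigma(\emptyset)=S$ for every component $S$ of the parent graph.

Taking $K=\emptyset$ shows that
\begin{equation}\label{one-step}
T_S(\emptyset)=D^S_{(0)}(\emptyset)\subseteq D^S_\sigma(\emptyset)
\quad\text{for every grade }\sigma.
\end{equation}
If the parent graph has no cycles, then every component is a single literal
that is not its own parent, and $(0)$-supportedness is the same as
supportedness.

Consider program~(\ref{ex}) and $S=\{p,q\}$. For $X=\{p,q\}$ we have
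$D^S_{(0)}(\emptyset)=\{p\}$ and $D^S_{(0,0)}(\emptyset)=S$. For $X=\{p,q,r\}$
both sets are empty. Thus $(0,0)$-supportedness rejects the unwanted model of
the completion.

\section{Graded Tightness}\label{sec:tight}

In a finite acyclic graph, the \emph{ancestors} of a vertex $v$ are the other
vertices from which there is a path to $v$. Such a graph is
\emph{$\eps$-separable} if it has no vertices. It is \emph{$s\tau$-separable}
if, for each vertex $v$, the subgraph induced by the ancestors of $v$ can be
made $\tau$-separable by deleting at most $s$ vertices. For instance, a graph
is $(0)$-separable iff it has no edges.

A literal may have many parents although each way of deriving it uses only a
few. To record this, we define the \emph{width} $w_S(F)$ of a formula relative
to a set $S$ of literals. It is $1$ if $F$ is a literal from $S$. It is $0$ for
other literals, for $\top$ and $\bot$, and for formulas $\no G$. Further,
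\[
w_S(F,G)=w_S(F)+w_S(G),\qquad w_S(F;G)=\max(w_S(F),w_S(G)).
\]
For $L\in S\subseteq X$, the \emph{capacity} $c_S(L)$ is the supremum of
$w_S(\Body)$ over the rules $L\lar\Body$ with $X\models\Body$, and is $0$ if
there are none. A \emph{thin graph in $S$} is a finite acyclic subgraph of the
parent graph, with vertices in $S$, in which each vertex $L$ has at most
$c_S(L)$ predecessors. A literal with a parent in $S$ has positive capacity, so
every path of the parent graph inside $S$ is thin.

A program $\Pi$ is \emph{$\sigma$-tight} on $X$ if
\begin{enumerate}
\item[(i)] no infinite sequence of \emph{pairwise distinct} elements of $X$ has
every term followed by one of its parents, and
\item[(ii)] for each component $S$ of the parent graph, all thin graphs in $S$
are $\sigma$-separable.
\end{enumerate}
Condition~(i) is automatic when $X$ is finite. A program that is tight on $X$
is $\sigma$-tight on $X$ for every grade. Here are some other sufficient
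conditions.

\begin{prop}\label{suff}
Let $X$ be finite, let $d,r\ge1$, and let every component of the parent graph
have fewer than $2^r$ elements.
\begin{enumerate}
\item[(a)] If no path inside a component has more than $d$ vertices, then $\Pi$
is $0^{(d)}$-tight on $X$.
\item[(b)] If $c_S(L)\le1$ for every component $S$ and every $L\in S$, then
$\Pi$ is $1^{(r)}$-tight on $X$.
\item[(c)] If every component, viewed as an undirected graph, has treewidth at
most $t$, then $\Pi$ is $(t+1)^{(r)}$-tight on $X$.
\end{enumerate}
\end{prop}

By (a), program~(\ref{ex}) is $(0,0)$-tight on every set of atoms.

\section{A Graded Form of Fages' Theorem}\label{sec:thm}

\begin{thm}\label{main}
Let $\sigma$ be a grade, and let a program $\Pi$ be $\sigma$-tight on a
consistent set $X$ of literals. Then $X$ is an answer set for $\Pi$ iff $X$ is
closed under $\Pi$ and $\sigma$-supported by $\Pi$.
\end{thm}

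If $\Pi$ is tight on $X$, then it is $(0)$-tight on $X$, and
$(0)$-supportedness is supportedness. This gives Theorem~1 of \cite{erd03}.

For each grade, the hypothesis of Theorem~\ref{main} is the weakest one that
can be stated in terms of the parent graph and the capacities:

\begin{prop}\label{exact}
Suppose that $\Pi$ is not $\sigma$-tight on $X$. Then there is a program
$\Pi'$, with the same parent graph on $X$ and the same capacities in each
component, such that the equivalence in Theorem~\ref{main} fails for $\Pi'$
and~$X$.
\end{prop}

\section{Graded Completion}\label{sec:comp}

Let $\Pi$ be a finite normal program and $C$ one of its recursive components.
Suppose that a propositional formula $\theta_P$ is given for each $P\in C$; it
will express that $P\in S$. For $B\subseteq C$ and $M\in C$ we define a formula
$\Phi_\sigma(B,M)$, which will express that $M\in D^S_\sigma(B)$.

If $M\in B$, this formula is $\top$. Otherwise $\Phi_\eps(B,M)$ is $\bot$, and
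$\Phi_{s\tau}(B,M)$ is
\begin{equation}\label{phi}
\bigvee_{K\subseteq C,\ |K|\le s}\Biggl(\ \bigwedge_{P\in K}\theta_P\ \wedge\
\bigwedge_{J\subseteq K}\ \bigvee_{Q\in(K\setminus J)\cup\{M\}}
\Psi_\tau(B\cup J,Q)\Biggr).
\end{equation}
Here $\Psi_\tau(B,Q)$ is the disjunction of the bodies of the rules with
head~$Q$, in which every occurrence of an atom $P\in C$ outside the scope of
$\mathit{not}$ is replaced by
\begin{equation}\label{subst}
P\wedge(\neg\theta_P\vee\Phi_\tau(B,P)).
\end{equation}

It remains to choose $\theta_P$. Let $\Path_0(P,P)$ be $P$. For distinct
$P,Q\in C$, let $\Path_0(P,Q)$ be the conjunction of $P$, $Q$ and the
disjunction of the bodies of the rules $Q\lar\Body$ with $P\in\poslit(\Body)$.
Put
\[
\Path_{i+1}(P,Q)=\bigvee_{R\in C}\bigl(\Path_i(P,R)\wedge\Path_i(R,Q)\bigr).
\]
The \emph{$\sigma$-completion} of $\Pi$ consists of its completion and the
formulas
\begin{equation}\label{added}
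L\rightarrow\Phi_\sigma(\emptyset,L)
\end{equation}
for all recursive components $C$ and all $L\in C$, where
\begin{equation}\label{theta}
\theta_P=\Path_j(L,P)\wedge\Path_j(P,L),\qquad
j=\min(\|\sigma\|,\lceil\log|C|\rceil).
\end{equation}
The \emph{simplified $\sigma$-completion}, used in Section~\ref{sec:all}, is
defined in the same way with $\theta_P=P$. If $\Pi$ has no recursive
components, both are the ordinary completion.

\begin{cor}\label{cor-comp}
If a finite normal program $\Pi$ is $\sigma$-tight on a set $X$ of atoms, then
$X$ is an answer set for $\Pi$ iff $X$ satisfies the $\sigma$-completion
of~$\Pi$.
\end{cor}

Write $N(n,s)$ for $\sum_{i\le s}\binom ni$.

\begin{prop}\label{size}
Let $\Pi$ be a finite normal program of size at most $m$ whose recursive
components have at most $n$ atoms, where $2\le n\le m$. For
$\sigma=(s_1,\dots,s_r)$, both forms of its $\sigma$-completion have size at
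most
\begin{equation}\label{bound}
O(m^2)\,(2n)^{\min(\|\sigma\|,\lceil\log n\rceil)}
\prod_{i=1}^r\bigl(3m\,4^{s_i}N(n,s_i)\bigr).
\end{equation}
In particular, their size is $m^{O(\|\sigma\|)}$.
\end{prop}

\section{Example: A Program with Many Loops}\label{sec:loops}

Consider the program with the rules
\[
\begin{array}{lll}
e_i\lar\no\no e_i \qquad & a_i\lar e_i \qquad & b_i\lar\no e_i\\
q\lar a_i,b_i & a_i\lar q & b_i\lar q
\end{array}
\]
for $i=1,\dots,k$. Its size is $\Theta(k)$, and its only recursive component is
$C=\{q,a_1,b_1,\dots,a_k,b_k\}$. For each $E\subseteq\{e_1,\dots,e_k\}$, the
set $E\cup C$ is a model of the completion but not an answer set.

The loop formula of $Y\subseteq C$ says that if some atom of $Y$ is true, then
so is the body of some rule with its head in $Y$ and no positive body atom in
$Y$. If $E\cup C$ violates this formula, then $Y$ contains $q$, meets every
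pair $\{a_i,b_i\}$, and omits the atoms supported by the rules in the first
line. Hence
\[
Y=\{q\}\cup\{a_i:e_i\notin E\}\cup\{b_i:e_i\in E\}.
\]
So any selection of loop formulas that removes all unwanted models has at least
$2^k$ members.

On the other hand, a path inside $C$ has at most three vertices. By
Propositions~\ref{suff}(a) and~\ref{size} and Corollary~\ref{cor-comp}, the
$(0,0,0)$-completion describes the answer sets and has size polynomial in $k$.

\section{Example: Transitive Closure}\label{sec:tc}

Let $\Def$ consist of the ground instances, over $k$ constants, of
\[
\tc(x,y)\lar p(x,y)\qquad\qquad \tc(x,y)\lar p(x,v),\tc(v,y).
\]
Theorem~2 of \cite{erd03} gives three conditions under which adding $\Def$
preserves tightness. For finitely many constants, one of them says that $p$ is
acyclic. If it is dropped, we still have tightness of a low grade.

\begin{prop}\label{tc}
Let $\Pi$ have no atoms $\tc(x,y)$ in its heads, and let $X$ be finite. Suppose
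that $\Pi$ is tight on $X$ and that its parent graph has no path from a
$\tc$-atom to a $p$-atom. Then $\Pi\cup\Def$ is $1^{(r)}$-tight on $X$ for
$r=\lfloor\log k\rfloor+1$.
\end{prop}

If $\Pi\cup\Def$ is a finite normal program of size $m$, then its answer sets
among these sets $X$ are therefore singled out by a formula of size
$m^{O(\log k)}$. For $\Def$ itself, this formula amounts to Savitch's
description of reachability.

\section{Arbitrary Finite Programs}\label{sec:all}

The \emph{recursive width} of a finite normal program is the maximum, over its
recursive components $C$, of
\[
\sum_{L\in C}\ \max\{w_C(\Body): L\lar\Body\text{ is a rule}\},
\]
and is $0$ if there are no such components. It is at least the number of atoms
in any recursive component and at most the size of the program. It can be much
smaller than the size, because only one rule is counted for each atom.

\begin{thm}\label{subexp}
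For all integers $m\ge h\ge16$ there is a grade $\sigma$ such that, for every
finite normal program $\Pi$ of size at most $m$ and recursive width at
most~$h$,
\begin{enumerate}
\item[(a)] $\Pi$ is $\sigma$-tight on every set of atoms;
\item[(b)] for each of the two forms of the $\sigma$-completion of $\Pi$, its
models are exactly the answer sets for $\Pi$;
\item[(c)] both forms have size at most
\[
m^{O(1)}\cdot 2^{O(h\,\log\log h\,\log\log m/\log h)},
\]
where the implied constants are absolute.
\end{enumerate}
\end{thm}

Taking $h=m$, and then $h=bn$, we obtain:

\begin{cor}\label{cor-subexp}
The answer sets for any finite normal program of size $m$ are the models of a
propositional formula, over the atoms of the program, of size
\[
2^{O(m(\log\log m)^2/\log m)}.
\]
For fixed $a$ and $b$, if the program has $n$ atoms, size at most $n^a$, and at
most $b$ occurrences of atoms outside the scope of $\mathit{not}$ in each body,
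then there is such a formula of size $2^{O(n(\log\log n)^2/\log n)}$.
\end{cor}

Answer sets can be recognized in polynomial time, so a superpolynomial lower
bound for unrestricted formulas would imply
$\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. More can be said about
formulas of the kind used here.

Call an atom a \emph{switch} if all its occurrences in bodies are in the scope
of exactly two negations as failure. Call a formula built with $\wedge$, $\vee$
and $\neg$ a \emph{monotone supplement} for $\Pi$ if every occurrence of a
switch in it is under an even number of negations, and the models of the
completion that satisfy it are exactly the answer sets. The conjunction of the
formulas~(\ref{added}) in the simplified completion from Theorem~\ref{subexp}
is a monotone supplement. So is the conjunction of the loop formulas for the
loops inside recursive components. The next proposition is a consequence of
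the lower bounds in \cite{ptc77,rez20}.

\begin{prop}\label{lower}
There are finite normal programs of arbitrarily large size $m$ for which every
monotone supplement has size $2^{\Omega(m/\log^4m)}$.
\end{prop}

\section{Proofs}\label{sec:proofs}

Let $X_\omega=\bigcup_{i\ge0}T^i(\emptyset)$. Since bodies are finite,
$X_\omega$ is the least $Y\subseteq X$ with $T(Y)\subseteq Y$. By structural
induction, $X\models F$ iff $X\models F^X$, and a formula without
$\mathit{not}$ that is satisfied by a subset of $X$ is satisfied by every
larger subset of $X$.

\begin{lem}\label{basic}
\begin{enumerate}
\item[(a)] $X$ is an answer set for $\Pi$ iff $X$ is closed under $\Pi$ and
$X_\omega=X$.
\item[(b)] Let $S,Y\subseteq X$ and $L\in S\cap T(Y)$. There is a finite set
$Y'\subseteq Y$ of parents of $L$ such that $L\in T(Y')$ and
$|Y'\cap S|\le c_S(L)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The set $X$ is closed under $\Pi^X$ iff it is closed under $\Pi$. Suppose
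that it is. If $Y\subseteq X$ satisfies $\Body^X$, then $X\models\Body$, and
the head of the rule is in $X$. Hence $Y$ is closed under $\Pi^X$ iff
$T(Y)\subseteq Y$, and $X$ is minimal iff $X=X_\omega$.

(b) If $Y\models F^X$, then $F^X$ is satisfied by some
$Y'\subseteq Y\cap\poslit(F)$ with $|Y'\cap S|\le w_S(F)$. This follows by
induction on $F$: take $\{F\}$ for a literal, $\emptyset$ for $\top$ and for
$\no G$, the union of the two sets for a conjunction, and the set for a
satisfied term of a disjunction. Apply this to a body witnessing $L\in T(Y)$.
That body is satisfied by $X$, so the elements of $Y'$ are parents of $L$.
\end{proof}

\begin{lem}\label{sep}
Let $H$ be a finite acyclic graph.
\begin{enumerate}
\item[(a)] If $H$ is $\sigma$-separable, then so are its subgraphs.
\item[(b)] If no path of $H$ has more than $d$ vertices, then $H$ is
$0^{(d)}$-separable.
\item[(c)] If $H$ is $\sigma$-separable, then its paths have fewer than
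$2^{\|\sigma\|}$ vertices.
\end{enumerate}
\end{lem}

\begin{proof}
Each part is proved by induction on the length of the sequence, and each is
clear for $\eps$. For (a), passing to a subgraph can only shrink the graph of
ancestors of a vertex. For (b), a path among the ancestors of $v$ can be
extended to $v$, so it has at most $d-1$ vertices. For (c), let $\sigma=s\tau$
and consider a path ending in $v$. Deleting $v$ and at most $s$ of its
ancestors leaves at most $s+1$ subpaths, each inside a $\tau$-separable graph.
So the number of vertices is at most
$(s+1)+(s+1)(2^{\|\tau\|}-1)<2^{\|\sigma\|}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{suff} (Section~\ref{sec:tight})]
Part (a) follows from Lemma~\ref{sep}(b). In case (b), thin graphs are forests
when directions are ignored; put $s=1$. In case (c) they have treewidth at most
$t$; put $s=t+1$. Both classes of undirected graphs are closed under subgraphs.
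In both, a graph with $N$ vertices has at most $s$ vertices whose deletion
leaves connected pieces with at most $N/2$ vertices each; for treewidth, see
\cite{rob86}.

We show by induction on $r$ that an acyclic graph from the class, whose
connected pieces have fewer than $2^r$ vertices, is $s^{(r)}$-separable. For
$r=0$ it is empty. For $r>0$, the ancestors of a vertex lie in one connected
piece. Delete those that belong to the separator of that piece, and apply the
induction hypothesis to the remaining ancestors.
\end{proof}

Call a partition of $X$ \emph{well-founded} if it has no infinite sequence of
blocks $S_1,S_2,\dots$ in which $S_{i+1}$ differs from $S_i$ and contains a
parent of an element of $S_i$. The next lemma applies the minimal
counterexample argument of \cite{erd03} to blocks instead of literals.

\begin{lem}\label{sound}
If $D^S_\sigma(\emptyset)=S$ for all blocks $S$ of a well-founded partition
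of~$X$, then $X_\omega=X$.
\end{lem}

\begin{proof}
Suppose that some block is not contained in $X_\omega$. By well-foundedness,
there is such a block $S$ for which every parent of an element of $S$ belongs
to $S\cup X_\omega$. Let $Z=S\cap X_\omega$. If $L\in T_S(Z)$, then
Lemma~\ref{basic}(b) gives a set $Y'\subseteq(X\setminus S)\cup Z$ of parents
of $L$ with $L\in T(Y')$. By the choice of $S$, we have $Y'\subseteq X_\omega$,
so that $L\in Z$. Thus $T_S(Z)\subseteq Z$.

We claim that $D^S_\rho(B)\subseteq Z$ for every sequence $\rho$ and every
$B\subseteq Z$. This is clear for $\eps$. Let
$L\in D^S_{s\tau}(B)\setminus B$, with $K$ as in~(\ref{game}), and take
$J=K\cap Z$. By the induction hypothesis,
$T_S(D^S_\tau(B\cup J))\subseteq T_S(Z)\subseteq Z$. This set is disjoint from
$K\setminus J$, so it contains $L$, and $L\in Z$.

The claim gives $S=D^S_\sigma(\emptyset)\subseteq X_\omega$, a contradiction.
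\end{proof}

Write $\mathit{pred}_H(v)$ for the set of predecessors of $v$ in a graph $H$.

\begin{lem}\label{graph}
Let $B\subseteq S\subseteq X$, and let $H$ be a $\sigma$-separable graph with
vertices in $S$. If $v\in T_S(B\cup\mathit{pred}_H(v))$ for every vertex $v$,
then all vertices of $H$ belong to $D^S_\sigma(B)$.
\end{lem}

\begin{proof}
We use induction on the length of $\sigma$. For $\eps$ there are no vertices.
Let $\sigma=s\tau$, let $v$ be a vertex, and let $A$ be the set of its
ancestors. Choose $K\subseteq A$ with $|K|\le s$ so that $A\setminus K$ induces
a $\tau$-separable graph. We verify~(\ref{game}) for $L=v$.

Take $J\subseteq K$. Since $H$ is acyclic, some $u\in(K\setminus J)\cup\{v\}$
has no ancestor in $K\setminus J$. Let $A'\subseteq A$ be the set of ancestors
of $u$, and let $H'$ be the subgraph induced by $A'\setminus K$. It is
$\tau$-separable by Lemma~\ref{sep}(a). As $A'\cap K\subseteq J$, each vertex
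$x$ of $H'$ satisfies
$\mathit{pred}_H(x)\subseteq J\cup\mathit{pred}_{H'}(x)$. The induction
hypothesis, applied to $H'$ and $B\cup J$, gives
$A'\setminus K\subseteq D^S_\tau(B\cup J)$. This last set also contains
$B\cup J$, hence all of $B\cup\mathit{pred}_H(u)$. Therefore
$u\in T_S(D^S_\tau(B\cup J))$.
\end{proof}

\begin{lem}\label{complete}
If $X_\omega=X$, $S\subseteq X$, and all thin graphs in $S$ are
$\sigma$-separable, then $D^S_\sigma(\emptyset)=S$.
\end{lem}

\begin{proof}
The \emph{stage} of $v\in S$ is the least $i$ with $v\in T^{i+1}(\emptyset)$.
For this $i$, choose $Y_v\subseteq T^i(\emptyset)$ as in Lemma~\ref{basic}(b),
and draw an edge to $v$ from each element of $Y_v\cap S$. Stages increase along
edges and in-degrees are finite. So the graph is acyclic, and each vertex has
finitely many ancestors. Any $L\in S$ together with its ancestors therefore
induces a thin graph $H$ in $S$, and $v\in T_S(\mathit{pred}_H(v))$ for all its
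vertices. By Lemma~\ref{graph}, $L\in D^S_\sigma(\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} (Section~\ref{sec:thm})]
If $X$ is an answer set, then it is closed and $X_\omega=X$. By condition~(ii)
and Lemma~\ref{complete}, it is $\sigma$-supported.

For the converse, we check that the components of the parent graph form a
well-founded partition. In a sequence $S_1,S_2,\dots$ violating
well-foundedness no component could occur twice, because there is no cycle
through two different components. Joining the edges between consecutive
components by paths inside the components would then give a sequence forbidden
by~(i). So if $X$ is closed and $\sigma$-supported, it is an answer set by
Lemmas~\ref{sound} and~\ref{basic}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{exact} (Section~\ref{sec:thm})]
For each $L\in X$ we will choose a finite set $Y_L$ of parents of $L$ with
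$|Y_L\cap S|\le c_S(L)$, where $S$ is the component of $L$. Let $F_L$ be the
conjunction of $Y_L$. The program $\Pi'$ consists of the rules $L\lar F_L$ for
$L\in X$, and the rules
\[
L\lar F_L;(\Body,\bot)
\]
for all rules $L\lar\Body$ of $\Pi$ with $L\in X$ and $X\models\Body$. It has
the same parent graph and the same capacities in each component, and $X$ is
closed under it. In the rest of the proof $T$ and $D$ refer to $\Pi'$, so that
$T(Y)=\{L\in X:Y_L\subseteq Y\}$.

\medskip\noindent\emph{Case 1:} a thin graph $H$ in a component $S$ is not
$\sigma$-separable. Put $Y_L=\mathit{pred}_H(L)$ for the vertices of $H$, and
$Y_L=\emptyset$ otherwise. Then $X$ is an answer set for $\Pi'$. We show that
it is not $\sigma$-supported.

Call a vertex of a graph \emph{$s\tau$-good} if it meets the requirement in the
definition of $s\tau$-separability. No vertex is $\eps$-good. A graph is
$\rho$-separable iff all its vertices are $\rho$-good. By Lemma~\ref{sep}(a),
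goodness is inherited by ancestors and preserved in subgraphs. It suffices to
prove that every vertex $v$ of $H$ in $D^S_\rho(B)\setminus B$ is $\rho$-good
in $H-B$, and then to take $\rho=\sigma$ and $B=\emptyset$.

For $\rho=\eps$ there is no such vertex. Let $\rho=s\tau$, and let $K$
satisfy~(\ref{game}) for~$v$. Start with $J=\emptyset$. As long as
$v\notin T_S(D^S_\tau(B\cup J))$, that set contains an element of
$K\setminus J$; add it to $J$. When the process stops, each $u\in J\cup\{v\}$
belongs to $T_S(D^S_\tau(B\cup J_u))$ for some $J_u\subseteq J$. By the
induction hypothesis, every predecessor of such a $u$ that lies outside
$B\cup J$ is $\tau$-good in $H-(B\cup J)$.

Now let $y\notin J$ be an ancestor of $v$ in $H-B$. Follow a path from $y$ to
$v$ in $H-B$ until it first meets $J\cup\{v\}$. This shows that $y$ is one of
the predecessors just considered, or an ancestor of one in $H-(B\cup J)$. Hence
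all such $y$ are $\tau$-good in $H-(B\cup J)$, and they induce a
$\tau$-separable graph. Since $|J|\le s$, the vertex $v$ is $s\tau$-good in
$H-B$.

\medskip\noindent\emph{Case 2:} condition (ii) holds, but a sequence
$L_1,L_2,\dots$ violates (i). Put $Y_{L_i}=\{L_{i+1}\}$, and $Y_L=\emptyset$
for other literals. No $L_i$ belongs to $X_\omega$, so $X$ is not an answer set
for $\Pi'$. The terms of the sequence that lie in a given component $S$ are
consecutive. By (ii) and Lemma~\ref{sep}(c), there are finitely many of them.
They form a thin path, and Lemma~\ref{graph} places them in
$D^S_\sigma(\emptyset)$. The other elements of $S$ belong to this set
by~(\ref{one-step}). So $X$ is $\sigma$-supported.
\end{proof}

\begin{lem}\label{formula}
In the setting of Section~\ref{sec:comp}, let $X$ be a set of atoms such that
$S=\{P\in C:X\models\theta_P\}$ is contained in $X$. For $B\subseteq S$ and
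$M\in S$,
\[
X\models\Phi_\sigma(B,M)\quad\text{iff}\quad M\in D^S_\sigma(B).
\]
\end{lem}

\begin{proof}
The assertion is clear for $\eps$. Assume it for $\tau$, and let
$Y=(X\setminus S)\cup D^S_\tau(B)$. For $P\in C$, formula~(\ref{subst}) holds
in $X$ iff $P\in Y$. An atom outside $C$ belongs to $X$ iff it belongs to $Y$.
Subformulas $\no G$ are unchanged in $\Psi_\tau$ and are evaluated in $X$, as
in the reduct. Hence, for $Q\in S$, we have $X\models\Psi_\tau(B,Q)$ iff
$Q\in T_S(D^S_\tau(B))$. This holds for all $B\subseteq S$, so
formula~(\ref{phi}) says that some $K\subseteq S$ with $|K|\le s$
satisfies~(\ref{game}) for $M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-comp} (Section~\ref{sec:comp})]
Both conditions imply that $X$ satisfies the completion, so we may assume that
$X$ is closed and supported. An atom $L\in X$ outside the recursive components
forms a component $S=\{L\}$ and is not its own parent. By
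Lemma~\ref{basic}(b) and~(\ref{one-step}), $D^S_\sigma(\emptyset)=S$.

Let $L\in X$ belong to a recursive component $C$, and let $S\subseteq C$ be its
component in the parent graph. By induction, $X\models\Path_i(P,Q)$ iff the
parent graph has a path inside $C$ from $P$ to $Q$ with at most $2^i$ edges.
Paths inside $S$ are thin, so by Lemma~\ref{sep}(c) they have at most
$\min(2^{\|\sigma\|},|C|)$ vertices. Thus the formulas~(\ref{theta})
define~$S$. By Lemma~\ref{formula}, $X$ satisfies~(\ref{added}) iff
$L\in D^S_\sigma(\emptyset)$.

Consequently $X$ satisfies the $\sigma$-completion iff it is
$\sigma$-supported, and Theorem~\ref{main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{size} (Section~\ref{sec:comp})]
The size of $\Path_i$ is at most $2m(2n)^i$. So each $\theta_P$ has size at
most $t=4m(2n)^{\min(\|\sigma\|,\lceil\log n\rceil)}$. Let $g(\tau)$ be $1+t$
plus the largest size of a formula $\Phi_\tau(B,M)$. Then $g(\eps)=t+2$, and
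each $\Psi_\tau$ has size at most $m\,g(\tau)$. Since $s+1\le2^s$, a
disjunctive term of~(\ref{phi}) has size at most
\[
st+1+2^s(s+1)\,m\,g(\tau)\le2\cdot4^sm\,g(\tau).
\]
There are at most $N(n,s)$ terms, whence
$g(s\tau)\le3m\,4^sN(n,s)\,g(\tau)$. There are at most $m$
formulas~(\ref{added}), and the ordinary completion has size $O(m)$. This
gives~(\ref{bound}). The last assertion follows from $N(n,s)\le(n+1)^s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{tc} (Section~\ref{sec:tc})]
In the parent graph of $\Pi\cup\Def$, the edges entering $\tc$-atoms come from
$\Def$, and all other edges come from $\Pi$. A cycle without $\tc$-atoms would
contradict the tightness of $\Pi$. A cycle containing both $\tc$-atoms and
other literals could return to the $\tc$-atoms only from a $p$-atom. It would
therefore contain a path from a $\tc$-atom to a $p$-atom made of edges that
come from $\Pi$, which is also excluded.

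So each component containing a cycle consists of $\tc$-atoms with a common
second argument. It has at most $k<2^r$ elements, and their capacities are at
most $1$. Every other component is a single literal of capacity~$0$. Apply
Proposition~\ref{suff}(b).
\end{proof}

The next lemma is Valiant's \cite{val77}. We include the short proof of the
form that we need.

\begin{lem}\label{valiant}
Let $H$ be an acyclic graph with at most $2^\ell$ vertices and at most $h$
edges, and let $1\le r\le\ell$. One can delete at most $rh/\ell$ vertices so
that no remaining path has more than $2^{\ell-r}$ vertices.
\end{lem}

\begin{proof}
Label the vertices by distinct $\ell$-bit numbers that increase along edges.
Assign each edge to the most significant position at which the labels of its
ends differ. The $r$ positions with the fewest edges have at most $rh/\ell$
edges in total. Delete the starting vertices of these edges, and erase these
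$r$ positions from all labels. The shortened labels still increase strictly
along each remaining edge, and they take at most $2^{\ell-r}$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{subexp} (Section~\ref{sec:all})]
Put
\[
\ell=\lceil\log h\rceil,\quad
r=\min\bigl(\ell,\lceil\log(\ell\log m)\rceil\bigr),\quad
x=rh/\ell,\quad s=\lfloor x\rfloor,\quad d=2^{\ell-r},
\]
and let $\sigma$ consist of $s$ followed by $d$ zeros.

(a) Let $X$ be a set of atoms, $C$ a recursive component, and
$S\subseteq C\cap X$. A thin graph in $S$ has at most $|C|\le h$ vertices.
Since $w_S\le w_C$, it also has at most $h$ edges. Apply Lemmas~\ref{valiant}
and~\ref{sep}(b) to the graph of ancestors of each vertex. This shows that
\begin{equation}\label{all-thin}
\text{every thin graph in any $S\subseteq C\cap X$ is $\sigma$-separable.}
\end{equation}
Each component of the parent graph either is such a set $S$ or is a single
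atom. Hence (ii) holds, and (i) holds because $X$ is finite.

(b) For the $\sigma$-completion, use (a) and Corollary~\ref{cor-comp}. For the
simplified form, we may again assume that $X$ is closed and supported.
Partition $X$ into its nonempty intersections with the components of the
positive dependency graph. This partition is well-founded. As in the proof of
Corollary~\ref{cor-comp}, $D^S_\sigma(\emptyset)=S$ for the blocks that come
from nonrecursive components. So by Lemma~\ref{formula}, with $\theta_P=P$, the
set $X$ satisfies all formulas~(\ref{added}) iff $D^S_\sigma(\emptyset)=S$ for
all blocks. By Lemmas~\ref{sound} and~\ref{complete} and by~(\ref{all-thin}),
this is equivalent to $X_\omega=X$. Now use Lemma~\ref{basic}(a).

(c) Since $0<x\le h$,
\[
N(h,s)\le(h/x)^x\sum_{i=0}^h\binom hi(x/h)^i\le(eh/x)^x\le(e\ell)^x.
\]
By~(\ref{bound}) with $n=h$, the logarithm of the size is at most
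\[
O(\log m)+\ell\log(2h)+x\log(4e\ell)+d\log(3m).
\]
The second term is $O(\log^2h)$, which is $O(h/\log h)$. From $h\le m$ we get
$r=O(\log\log m)$, so the third term is $O(h\log\log h\,\log\log m/\log h)$. If
$r=\ell$, then $d=1$ and the last term is $O(\log m)$. Otherwise
$2^r\ge\ell\log m$, so that $d\le2h/(\ell\log m)$ and the last term is
$O(h/\log h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower} (Section~\ref{sec:all})]
Let $G$ be an acyclic graph with $N$ vertices, in-degrees at most $2$, and one
sink $z$. Its \emph{pebbling formula} is the unsatisfiable 3-CNF saying that
each vertex is true if all its predecessors are, and that $z$ is false. We use
the following published facts.
\begin{enumerate}
\item For infinitely many $N$, some such graph has pebbling number
$\Omega(N/\log N)$ \cite{ptc77}. The reversible pebbling number $R$ is at least
as large.
\item The Nullstellensatz degree of the pebbling formula is $R$. If the value
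of each variable is given by a two-party Boolean function of rank at least
$36eN/R$, applied to separate inputs, then finding a falsified clause requires
at least $R$ bits of deterministic communication
\cite[Lemma~1.4 and Theorem~3.1]{rez20}.
\item A monotone formula of size $f$ has an equivalent monotone formula of
depth $O(\log f)$ \cite{weg83}. So two parties, holding a satisfying and a
falsifying assignment, can find a variable true in the first and false in the
second by exchanging $O(\log f)$ bits \cite{kar90}.
\end{enumerate}
Take $G$ as in the first fact. For each vertex $v$, give Alice an index
$a_v\in\{1,\dots,q\}$ and Bob a set $Y_v\subseteq\{1,\dots,q\}$, and let $v$ be
true iff $a_v\in Y_v$. This function has rank $q$. By the second fact, for some
$q=O(\log N)$ finding a falsified clause requires $\Omega(N/\log N)$ bits.

We turn this problem into a program by the generation construction of Raz and
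McKenzie \cite{raz99}. For each vertex $v$, with predecessors $u_1,\dots,u_k$,
and all indices from $\{1,\dots,q\}$, form the rules
\begin{equation}\label{gen}
p(v,i)\lar p(u_1,i_1),\dots,p(u_k,i_k)\qquad\qquad g\lar p(z,i).
\end{equation}
For each of these rules take a new atom $e$, add $\no\no e$ to its body, and
include the rule $e\lar\no\no e$. These atoms are switches. Finally, include
$g\lar g$ and all rules $p(v,i)\lar g$. The size $m$ of the program satisfies
$N\le m=O(N\log^3N)$.

For a set $E$ of switches, let $X_E$ consist of $E$, $g$ and all atoms
$p(v,i)$. Every $X_E$ is a model of the completion. Substitute $\top$ for $g$
and for all $p(v,i)$ in a monotone supplement of size $f$, and move negations
inward. The result is a monotone formula of size at most $f$ that is true for
$E$ iff $X_E$ is an answer set.

Alice forms the set $E_a$ of switches of the rules~(\ref{gen}) in which every
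vertex $v$ has the index $a_v$. The reduct derives all $p(v,a_v)$, then $g$,
then all $p(v,i)$, so $X_{E_a}$ is an answer set. Bob forms the set $E_Y$ of
switches of those rules~(\ref{gen}) under which $Z=\{p(v,i):i\in Y_v\}$ is
closed. The set $Z\cup E_Y$ is closed under the reduct and omits $g$, so
$X_{E_Y}$ is not an answer set. Any switch in $E_a\setminus E_Y$ identifies a
falsified clause. By the third fact,
$\log f=\Omega(N/\log N)=\Omega(m/\log^4m)$.
\end{proof}

\section{Conclusion}

Fages' theorem extends to nondisjunctive programs with positive cycles when
supportedness is strengthened to a matching grade. Every finite normal program
is tight at a grade whose completion has subexponential size. The
$2^{\Omega(m)}$ growth of loop formulas is therefore not forced by the
requirement that no new atoms be introduced.

The bound is asymptotic and concerns nested formulas, and we make no claim
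about clausal form or about the performance of solvers. For monotone
supplements, a polylogarithmic gap in the exponent remains between
Corollary~\ref{cor-subexp} and Proposition~\ref{lower}. The proofs rely on the
description of an answer set as a least fixpoint, so they do not cover rules
with disjunctive heads.

\end{document}
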